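\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta}
\newcommand{\Ot}{\widetilde O}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Linear Contextual Bandits with Adversarial Corruption:\\ Logarithmic Regret in Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that logarithmic regret in $d$-dimensional linear contextual bandits does not require storing a $d\times d$ matrix. For any sequence of decision sets fixed in advance, our algorithm keeps $\Ot(d)$ bits. Its regret is polynomial in $d$ and the inverse gap, polylogarithmic in the horizon, and linear in the corruption of an adaptive adversary. It knows neither the gap nor the amount of corruption. The memory is optimal up to logarithmic factors, and deterministic algorithms need $\Omega(d^2)$ bits. When the decision sets are also chosen adaptively, have polynomial size and have a constant gap, we match the $\Ot(d^2)$ regret of OFUL with $\Ot(d^{3/2})$ bits. Our method replaces the covariance matrix by a few private Gaussian vectors that shrink in the explored directions.
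\end{abstract}

\section{Introduction}

In stochastic linear optimization \citep{dani}, a player repeatedly picks a vector from a decision set in $\R^d$ and observes a noisy linear reward. On a polytope, the best vertex is separated from the others by a gap $\Delta$, and the regret over $T$ steps can be polylogarithmic in $T$. \citet{lls} show that this remains true, up to a term linear in $C$, when an adversary corrupts the rewards by an unknown total amount $C$. Their algorithm avoids least squares: after fixing an exploration basis, it updates one running sum per direction. They ask for an extension to the contextual problem, in which the decision set changes at every step.

With changing sets there is no fixed basis to explore. The player has to recognize whether the current set contains a direction that she has not yet tested. To our knowledge, every algorithm with polylogarithmic regret on arbitrary sequences of sets does this with order $d^2$ stored numbers, even when $C=0$. This looks unavoidable, since the tested directions may form an arbitrary subspace, and describing a subspace takes order $d^2$ bits.

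We prove that it is unavoidable for deterministic algorithms, and that private randomness removes the need. The table lists our guarantees (Theorems~\ref{thm:regret} and~\ref{thm:memory}). The notation $\Ot$ hides powers of $\log(dT/\delta)$, where $\delta$ is the failure probability. In the last two rows it also hides powers of $\log K$.

\begin{center}
\begin{tabular}{lllll}
\toprule
Decision sets & Vertices & Corruption & Bits of memory & Regret\\
\midrule
oblivious & any number & adaptive & $\Ot(d)$ & $\Ot(d^3/\Delta^9+d^2C/\Delta^6)$\\
oblivious & at most $K$ & oblivious & $\Ot(d/\Delta^2)$ & $\Ot(d/\Delta^3+dC/\Delta^2)$\\
adaptive & at most $K$ & adaptive & $\Ot(d^{3/2}/\Delta^3)$ & $\Ot(d^2/\Delta^5+dC/\Delta^2)$\\
\bottomrule
\end{tabular}
\end{center}

No row assumes that the contexts are random, diverse or of low rank, and none needs to know $C$. The first row does not need $\Delta$ either. The other two use a lower bound on $\Delta$ to allocate memory.

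Theorem~\ref{thm:lower} shows that beating $\sqrt T$ regret takes $\Omega(d)$ bits, and $\Omega(d^2)$ bits for a deterministic algorithm. For oblivious decision sets, the memory needed for logarithmic regret is therefore $\widetilde\Theta(d)$. The saving has a price: our powers of $1/\Delta$ are larger than in the $\Ot(d^2/\Delta)$ bound of OFUL \citep{aps}, and we do not claim that they are optimal.

\subsection{Related works}

The corruption model is due to \citet{lmp}, and \citet{gkt} obtain regret additive in $C$ for finitely many arms. For a fixed decision set, \citet{wdz} obtain $\Ot(\min\{1/\Delta,\sqrt T\}+C)$ up to factors of $d$, and \citet{ltww} determine the minimax coefficient of $C$. For changing sets, \citet{zzg} give bounds quadratic in an unknown $C$, \citet{wdz} give $\Ot(\sqrt T+C)$ up to factors of $d$, and \citet{hzzg} give $\Ot(d\sqrt T+dC)$ and a gap-dependent bound for known $C$. These contextual algorithms store covariance matrices or past data.

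Several approaches reduce the cost of linear bandits. Matrix sketching \citep{kcc} stores a few rows, but its regret grows with the discarded part of the spectrum. Gradient methods use $O(d)$ numbers, but assume random, diverse contexts \citep{dhs} or have regret of order $T^{3/4}$ \citep{fr}. The analysis of ensemble sampling by \citet{jls} uses order $d\log T$ vectors, which is again quadratic memory. For unstructured bandits and experts with small memory, see \citet{lpsy}, \citet{pr} and \citet{bgwwz}.

We borrow the following ideas. Our estimators are ``knows what it knows'' learners \citep{llw}; \citet{sl} give one for linear regression using least squares. We combine them using the accuracy levels of \citet{auer}, the subsampled copies of \citet{lmp}, and a consistency test in the spirit of \citet{wdz}. Measuring novelty by how much of a random initialization survives training is the idea behind randomized priors \citep{oac} and random network distillation \citep{besk}. Against adaptive sets we use the exponential mechanism \citep{mt} to hide internal randomness, following the use of privacy by \citet{hkmms}, together with a moment argument in the style of \citet{dfhprr}.

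The main difficulty is that the random vectors decide which actions they are trained on. They are therefore not independent of the design, and the usual random projection bounds do not apply. Lemmas~\ref{lem:line} and~\ref{lem:hide} overcome this in two different ways. Both use the fact that the vectors need to remain random in only one direction, the one that determines the bias of the estimate.

\section{Preliminaries}

A hidden vector $\theta\in\R^d$ with $\norm\theta\le1$ is fixed in advance. At each step $t\in[T]$, where $T\ge2$, the algorithm sees a polytope $D_t$ in the Euclidean unit ball, with vertex set $P_t$. The adversary picks a function $c_t:P_t\to[-1,1]$. The algorithm then plays a vertex $x_t\in P_t$ and observes
\[
y_t=\ip{x_t}{\theta}+\xi_t+c_t(x_t).
\]
The noise variables $\xi_t$ are i.i.d., independent of the past, and sub-Gaussian with mean $0$ and variance proxy $1$. The total corruption and the pseudo-regret are
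\[
C=\sum_{t=1}^T\max_{x\in P_t}|c_t(x)|,\qquad
\mathcal R=\sum_{t=1}^T\max_{x\in P_t}\ip{x-x_t}{\theta}.
\]
The instance has \emph{gap} $\Delta\in(0,1]$ if every vertex of every $D_t$ is either optimal or suboptimal by at least $\Delta$. The optimum need not be unique.

The sets, or the corruption functions, are \emph{oblivious} if they are fixed in advance, possibly depending on $\theta$. They are \emph{adaptive} if they may also depend on earlier actions and rewards. The adversary never sees the algorithm's private random choices. The \emph{memory} of an algorithm is the number of bits that it carries from one step to the next. We first work with real numbers and round them in Section~\ref{sec:eff}.

For a finite set $A$, write $\norm v_A=\max_{x\in A}|\ip xv|$. Let $J=\lceil\log_2T\rceil$ and $\delta_0=\delta/(4J^2)$, where $\delta\in(0,1)$. Let $\Lambda=\lceil c_0\ln(T/\delta)\rceil$ for a sufficiently large absolute constant $c_0$. In results that assume $|P_t|\le K$, we take $\Lambda=\lceil c_0\ln(KT/\delta)\rceil$ instead.

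\begin{definition}
An $(\eps,N,B)$-\emph{monitor} holds an estimate $\hth$. When called on a finite set $A$, it either \emph{requests} an action of $A$ and receives the observed reward, or \emph{passes} and leaves $\hth$ unchanged. After $N$ requests it stops working and always passes. It \emph{errs} if it passes on a set with $\norm{\hth-\theta}_A>\eps$ while the absolute corruptions of the rewards it has received sum to at most $B$.
\end{definition}

All our monitors satisfy $N\ge\Lambda$ and $B\ge2\Lambda\ge4$.

\section{The PBE algorithm}

Algorithm~\ref{alg}, Probe-Based Elimination (PBE), has $L\le J$ levels. Level $\ell$ works at accuracy $\eps_\ell=2^{-\ell}$ on the vertices that survive the earlier levels. Once the accuracy is well below the gap, only optimal vertices survive and further exploration is free. Thus the gap never has to be estimated.

Each level has $J$ monitors. The $j$-th is called with probability $2^{-j}$, so it receives about that fraction of the corruption. A pointer selects the monitor whose estimate is used. The pointer advances when slower monitors have contradicted that estimate too often.

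\begin{algorithm}[ht]
\caption{PBE: Probe-Based Elimination}\label{alg}
For $\ell\in[L]$ and $j\in[J]$, create an $(\eps_\ell,N_\ell,B_\ell)$-monitor $M_{\ell,j}$ with its own random choices. Denote its estimate by $\hth_{\ell,j}$. Set $p_\ell=1$ and $n_\ell=0$\;
\For{$t=1,\dots,T$}{
 Set $A_1=P_t$\;
 \For{$\ell=1,\dots,L$}{
  Set $\bar\theta_\ell=\hth_{\ell,p_\ell}$\;
  Draw $j\in\{0,\dots,J\}$ with $\Pr[j=i]=2^{-i}$ for $i\ge1$\;
  \If{$j\ge1$}{
   Call $M_{\ell,j}$ on $A_\ell$. If it requests $x$, play $x$, give it the reward, and end step $t$\;
   If it passes, $j>p_\ell$ and $\norm{\hth_{\ell,j}-\bar\theta_\ell}_{A_\ell}>2\eps_\ell$, increase $n_\ell$ by one\;
   If $n_\ell=10N_\ell$, increase $p_\ell$ by one and set $n_\ell=0$\;
  }
  Set $A_{\ell+1}=\{x\in A_\ell:\ip{x}{\bar\theta_\ell}\ge\max_{x'\in A_\ell}\ip{x'}{\bar\theta_\ell}-6\eps_\ell\}$\;
 }
 Play any $x\in A_{L+1}$\;
}
\end{algorithm}

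\section{Parameter estimation}

We construct two monitors. Both keep private Gaussian vectors, called \emph{probes}, and treat an action as new if it has a large inner product with them.

\subsection{Estimation for oblivious decision sets}

The \emph{proximal monitor} moves its probes until they are nearly orthogonal to the current set. It uses rewards to measure the inner product of each probe's displacement with the error $\theta-\hth$. If that inner product is large, the displacement is a direction in which to improve $\hth$. If it is small, the next lemma shows that the probe is likely to notice any action whose reward is badly estimated.

\begin{lemma}\label{lem:line}
Let $\Phi:\R^d\to\R^d$ be $1$-Lipschitz. Let $\norm w,\norm x\le1$ and $|\ip xw|>\eps$. Then
\[
G=\bigl\{v:\ |\ip{w}{v-\Phi(v)}|\le\eps^2/16,\ \ |\ip{x}{\Phi(v)}|\le\eps/4\bigr\}
\]
has standard Gaussian measure at most $0.4$.
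\end{lemma}

\begin{proof}
Suppose that $v$ and $v+\zeta w$ lie in $G$, with $\zeta>0$, and put $u=\Phi(v+\zeta w)-\Phi(v)$. Then $\norm u\le\zeta\norm w$ and $\ip wu\ge\zeta\norm w^2-\eps^2/8$. Hence
\[
\norm{u-\zeta w}^2\le2\zeta^2\norm w^2-2\zeta\ip wu\le\zeta\eps^2/4.
\]
It follows that
\[
\zeta\eps<|\ip{x}{\zeta w}|\le|\ip xu|+\norm{u-\zeta w}\le\eps/2+\eps\sqrt\zeta/2,
\]
so $\zeta<1$. Thus $G$ meets every line parallel to $w$ in a set of diameter at most $1$. Conditioning on the component orthogonal to $w$ bounds the measure by $1/\sqrt{2\pi}<0.4$.
\end{proof}

Set $k=2\Lambda$, $\tau=\eps/8$, $\gamma=\eps^2/64$, $\rho^2=4(d+\Lambda)$, and
\begin{equation}\label{eq:prox-par}
\alpha=\frac{\gamma^2\tau}{192\Lambda k\rho^2},\qquad
U=\frac{4\rho^2}{\gamma^2},\qquad
N=\Bigl\lceil\frac{9JUk\rho^2}{\alpha\tau}\Bigr\rceil,\qquad
B=\frac{\gamma}{4\alpha k}.
\end{equation}
For a finite set $A$, define
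\[
\Phi_A(v)=\argmin_u\ \tfrac12\norm{u-v}^2+\alpha\max\{0,\norm u_A-\tau\}.
\]
The proximal map of a convex function is $1$-Lipschitz \citep{moreau}, so $\Phi_A$ is $1$-Lipschitz. The penalty is a maximum of finitely many affine functions. The optimality condition at $v^+=\Phi_A(v)$ therefore gives signed weights $\mu:A\to\R$ such that
\begin{equation}\label{eq:kkt}
v-v^+=\alpha\sum_{x\in A}\mu(x)x,\qquad \norm\mu_1\le1,\qquad \mu(x)\ip{x}{v^+}\ge\tau|\mu(x)|,
\end{equation}
with $\norm\mu_1=1$ whenever $\norm{v^+}_A>\tau$. In particular,
\begin{equation}\label{eq:shrink}
\norm{v^+}^2\le\norm v^2-2\alpha\tau\norm\mu_1.
\end{equation}

The monitor starts with $\hth=0$ and runs in \emph{phases}. At the start of a phase it draws independent $v_1^0,\dots,v_k^0\sim\mathcal N(0,I_d)$ and sets $v_i=v_i^0$ and $Z_i=0$. It handles a call on $A$ as follows.
\begin{enumerate}
\item Replace every $v_i$ by $\Phi_A(v_i)$, and let $\mu_i$ be the weights in \eqref{eq:kkt}. Put $m=\max\{1,\sum_i\norm{\mu_i}_1\}$, so that $m\le k$.
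\item Select a pair $(i,x)$ with probability $|\mu_i(x)|/m$ and request $x$. With the remaining probability, pass.
\item On receiving the reward $y$, add $\alpha m\sign(\mu_i(x))\,(y-\ip{x}{\hth})$ to $Z_i$.
\item If now $|Z_i|\ge2\gamma$, perform the \emph{update}
\[
\hth\leftarrow\hth+\sign(Z_i)\,\frac{\gamma}{4\rho^2}\,(v_i^0-v_i)
\]
and start a new phase. After $U$ updates, stop working and always pass.
\end{enumerate}
Inside PBE we add one rule. Whenever a monitor performs an update, all monitors at larger levels start a new phase, keeping their estimates. This prevents an adaptive adversary from using corruption to correlate a monitor's input sets with its probes.

\begin{lemma}\label{lem:prox}
Suppose the decision sets are oblivious; the corruption may be adaptive. In PBE with proximal monitors, each monitor errs with probability at most $\delta_0$.
\end{lemma}

\begin{proof}
Fix a monitor at level $\ell$. Since $U$ grows by a factor of $16$ per level, the monitor has at most $1+U+JU/15\le3JU$ phases. At most $T$ phases begin before the last step. Within a phase, $w=\theta-\hth$ is constant. We establish three properties.

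\medskip\noindent\textbf{Few requests.}
By Lemma~\ref{lem:conc}(c), all initial probes have norm at most $\rho$, except with probability $kTe^{-\Lambda}$. Then \eqref{eq:shrink} gives, for each phase and each $i$,
\begin{equation}\label{eq:path}
\sum_{\text{calls in the phase}}\norm{\mu_i}_1\le\frac{\rho^2}{\alpha\tau}.
\end{equation}
The conditional probabilities of a request thus sum to at most $3JUk\rho^2/(\alpha\tau)\le N/3$. By Lemma~\ref{lem:conc}(b), there are at most $2N/3+\Lambda<N$ requests, except with probability $e^{-\Lambda}$.

\medskip\noindent\textbf{Accurate measurements.}
Consider a phase with $\norm w\le1$ and initial probes of norm at most $\rho$. Let $X$ be the increment of $Z_i$ in one call, with the corruption removed. By \eqref{eq:kkt}, its conditional mean is the inner product of $w$ with the decrease of $v_i$ in that call.

For $|u|,|g|\le1$ we have $\E e^{u(g+\xi_t)}\le e^{ug+u^2/2}\le1+ug+3u^2$, using $e^q\le1+q+q^2$ for $|q|\le3/2$. Take $\beta=\pm8\Lambda/\gamma$, which satisfies $|\beta|\alpha k\le1$. Apply the inequality with $u=\beta\alpha m\sign(\mu_i(x))$ and $g=\ip xw$. Conditionally on the past,
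\[
\E e^{\beta X}\le1+\beta\E X+3\beta^2\alpha^2m\norm{\mu_i}_1
\le\exp\bigl(\beta\E X+3\beta^2\alpha^2k\norm{\mu_i}_1\bigr).
\]
By \eqref{eq:path} and the choice of $\alpha$, the last terms in the exponent sum to at most $\Lambda$ over the phase. By Lemma~\ref{lem:conc}(a), the partial sums of $X-\E X$ stay within $2\Lambda/|\beta|=\gamma/4$, except with probability $2e^{-\Lambda}$. As long as the corruption received is at most $B$, it changes $Z_i$ by at most $\alpha kB=\gamma/4$. So after every such call, including a pass,
\begin{equation}\label{eq:track}
|Z_i-\ip{w}{v_i^0-v_i}|\le\gamma/2.
\end{equation}

\medskip\noindent\textbf{Errors are noticed.}
At the start of a phase with $\norm w\le1$, imagine continuing levels $1,\dots,\ell-1$ on the remaining decision sets, with their own future random choices but with all updates suppressed. Rewards affect the behavior of these levels only through updates, so this continuation needs no rewards. Together with the future indices drawn at level $\ell$, it determines a sequence $A^1,A^2,\dots$ of at most $T$ calls to our monitor.

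Given the past, this sequence is independent of the new probes. The true calls of the phase form a prefix of it, because the first update at a smaller level ends the phase. For each $n$ with $\norm w_{A^n}>\eps$, apply Lemma~\ref{lem:line} to $\Phi_{A^n}\circ\dots\circ\Phi_{A^1}$ and an action attaining $\norm w_{A^n}$. Call the resulting set $G_n$. Except with probability $T(0.4)^k\le Te^{-\Lambda}$, no $G_n$ contains all $k$ initial probes.

\medskip
The total failure probability is at most $(3kT+T^2+1)e^{-\Lambda}\le\delta_0$. Suppose that no failure occurs, and follow the monitor while its received corruption is at most $B$. Initially $\norm w\le1$. At an update, \eqref{eq:track} gives $\sign(Z_i)\ip{w}{v_i^0-v_i}\ge3\gamma/2$, and \eqref{eq:shrink} gives $\norm{v_i^0-v_i}\le2\rho$. Hence $\norm w^2$ decreases by at least
\[
\frac{3\gamma^2}{4\rho^2}-\frac{\gamma^2}{4\rho^2}=\frac2U.
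\]
By induction, $\norm w\le1$ in every phase and there are fewer than $U$ updates. So the monitor does not stop working.

Finally, suppose that it passes at the $n$-th call of a phase. Then $\norm{\mu_i}_1<1$ for all $i$, so $\norm{v_i}_{A^n}\le\tau<\eps/4$. Also $|Z_i|<2\gamma$, so $|\ip{w}{v_i^0-v_i}|\le5\gamma/2<\eps^2/16$. If $\norm w_{A^n}$ exceeded $\eps$, all initial probes would lie in $G_n$, which we have excluded.
\end{proof}

\subsection{Estimation for adaptive decision sets}

An adversary who chooses the sets adaptively can learn about the probes by watching the requests. The \emph{ensemble monitor} limits what it learns. Assume that every set has at most $K$ elements, and let $a=1/600$. We use one of two step sizes:
\[
\eta_{\rm obl}=\frac{\eps^2}{32\Lambda},\qquad
\eta_{\rm ad}=\frac{a^2\eps^4}{2^{14}(d+\Lambda)}.
\]
For either choice of $\eta$, set
\begin{equation}\label{eq:ens-par}
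k=\Bigl\lceil\frac{32\Lambda^{3/2}}{a\eps\sqrt\eta}\Bigr\rceil,\qquad
N=\Bigl\lfloor\frac{256d}{\eta a^2\eps^2}\Bigr\rfloor+1,\qquad
B=\frac{\eps}{4\eta}.
\end{equation}
Since $\eta\le1/\Lambda$, we have $k\ge32\Lambda^2$.

The monitor starts with $\hth=0$ and independent probes $v_1,\dots,v_k\sim\mathcal N(0,I_d)$, which it never redraws. Define the score
\[
s(x)=\frac1k\sum_{i=1}^k\min\Bigl\{1,\frac{|\ip{x}{v_i}|}{a\eps}\Bigr\}.
\]
On a call, it gives weight $e^{8\Lambda(s(x)-1/4)}$ to each $x\in A$ and weight $1$ to passing. It samples its output in proportion to these weights. After requesting $x$ and receiving $y$, it sets
\[
\hth\leftarrow\hth+\eta\,(y-\ip{x}{\hth})\,x,\qquad
v_i\leftarrow(I-\eta xx^\top)v_i\quad(i\in[k]).
\]
Let $\Pi$ be the product of the matrices $I-\eta xx^\top$ applied so far. We will use repeatedly that
\begin{equation}\label{eq:contract}
\norm{(I-\eta xx^\top)u}^2\le\norm u^2-\eta\ip xu^2.
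\end{equation}

The bias of the estimate is $-\Pi\theta$. A request reveals information about the probes along $\theta$ only to the extent that it reduces this bias. The total information revealed is therefore bounded, however many requests are made.

\begin{lemma}\label{lem:hide}
Let the sets and rewards depend arbitrarily on the monitor's earlier outputs. Except with probability $(T+1)e^{-\Lambda}$, we have $\norm{\Pi\theta}_A\le\eps/4$ whenever the monitor passes on $A$ before it stops working.
\end{lemma}

\begin{proof}
We may assume $\theta\ne0$. Let $e_\theta=\theta/\norm\theta$ and $b=\Pi e_\theta$. Write the initial probes as $v_i^\perp+z_ie_\theta$, with $v_i^\perp\perp e_\theta$. Condition on all $v_i^\perp$ and on all randomness outside the monitor. The $z_i$ remain independent standard Gaussians. The \emph{transcript}, meaning the sequence of the monitor's outputs until it stops, now determines the sets and the matrices $\Pi$. At every call,
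\begin{equation}\label{eq:affine}
\ip{x}{v_i}=\ip{x}{\Pi v_i^\perp}+z_i\ip xb.
\end{equation}

Let $F$ be the event that the monitor passes on a set with $\norm b_A>\eps/4$. It suffices to bound $\Pr[F]$. On $F$, take the first such call and an action $x^\circ$ attaining $\norm b_A$, breaking ties by a fixed rule. The event $F$, this call and $x^\circ$ are functions of the transcript. Say that $i$ is \emph{quiet} if $|\ip{x^\circ}{v_i}|<a\eps$ at this call. By \eqref{eq:affine}, this means that $z_i$ lies in an interval of length at most $8a$ determined by the transcript.

Fix $H\subseteq[k]$ with $|H|=\Lambda$. Let $F_H$ be the event that $F$ occurs and all indices in $H$ are quiet. Let $\mathbb P$ be the joint law of $z$ and the transcript. Let $\mathbb Q$ be their joint law when the monitor uses scores $s^H$, computed with $z_i$ replaced by zero for $i\in H$. Under $\mathbb Q$, the vector $z_H$ is independent of the transcript. Hence
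\begin{equation}\label{eq:Q}
\mathbb Q(F_H)\le(8a/\sqrt{2\pi})^{\Lambda}\le(3.2a)^\Lambda.
\end{equation}

We next compare the two laws with $z$ fixed. At one call, put $h(x)=8\Lambda(s(x)-s^H(x))$ and $h(\text{pass})=0$. Then
\[
|h(x)|\le\frac{8\Lambda^2}{k}\le\frac14,\qquad
|h(x)|\le\frac{8\Lambda^{3/2}\norm{z_H}}{ka\eps}\,|\ip xb|.
\]
By \eqref{eq:contract}, the values $\ip xb^2$ sum to at most $1/\eta$ over all requests. So along every transcript, the realized values of $h$ satisfy
\begin{equation}\label{eq:budget}
\sum h^2\le\frac{64\Lambda^3\norm{z_H}^2}{k^2a^2\eps^2\eta}\le\frac{\norm{z_H}^2}{16}.
\end{equation}
The likelihood ratio of one output is $e^h/\E_{\mathbb Q}e^h$, where the expectation is conditional on earlier outputs. For $|h|\le1/4$ we have $e^{2h-4h^2}\le1+2h$. Therefore
\[
\E_{\mathbb Q}\,e^{2h-4h^2}\le1+2\E_{\mathbb Q}h\le(\E_{\mathbb Q}e^h)^2.
\]
Writing $\mathcal L=d\mathbb P/d\mathbb Q$ and applying this call by call, we get $\E_{\mathbb Q}[\mathcal L^2e^{-4\sum h^2}\mid z]\le1$. With \eqref{eq:budget}, this yields
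\[
\E_{\mathbb Q}\mathcal L^2\le\E e^{\norm{z_H}^2/4}=2^{\Lambda/2}.
\]
By Cauchy--Schwarz and \eqref{eq:Q}, $\mathbb P(F_H)\le(4.6a)^{\Lambda/2}$.

If at least $k/2$ indices are quiet, a uniformly random $H$ consists of quiet indices with probability at least $4^{-\Lambda}$, since $k\ge4\Lambda$. Averaging over $H$ gives
\[
\mathbb P(F\text{ and at least $k/2$ indices are quiet})\le4^\Lambda(4.6a)^{\Lambda/2}\le e^{-\Lambda}.
\]
If fewer are quiet, then $s(x^\circ)\ge1/2$. A call whose set contains such an action ends in a pass with probability at most $e^{-\Lambda}$. A union bound over the calls completes the proof.
\end{proof}

\begin{lemma}\label{lem:ens}
In PBE with ensemble monitors, each monitor errs with probability at most $\delta_0$ in both of the following cases:
\begin{enumerate}
\item[(i)] $\eta=\eta_{\rm obl}$, and the sets and the corruption are oblivious;
\item[(ii)] $\eta=\eta_{\rm ad}$, and the sets and the corruption may be adaptive.
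\end{enumerate}
\end{lemma}

\begin{proof}
Except with probability $KTe^{-\Lambda}$, every requested action has $s(x)>1/8$. By \eqref{eq:contract} and Cauchy--Schwarz, such a request decreases $\sum_i\norm{v_i}^2$ by at least $\eta k(a\eps/8)^2$. By Lemma~\ref{lem:conc}(c), this sum starts at most $4kd$, except with probability $e^{-\Lambda}$. There are then fewer than $N$ requests, so the monitor never stops working.

Unrolling the recursion for $\hth$ gives
\[
\hth-\theta=-\Pi\theta+\nu+q.
\]
Here $q$ collects the corruption terms, and $\norm q\le\eta B=\eps/4$ while the received corruption is at most $B$. The noise term starts at zero and follows $\nu\leftarrow(I-\eta xx^\top)\nu+\eta\xi x$. Lemma~\ref{lem:hide} controls $\Pi\theta$. It remains to show that $\norm\nu_A\le\eps/4$ at every call.

\medskip\noindent\textbf{Case (i).}
Since the noise is i.i.d., we may give each monitor its own independent sequence of noise variables. The calls to a monitor depend only on smaller levels and on the indices drawn at its own level. Its requests depend only on its calls and its own random choices. As the adversary is oblivious, both are independent of its noise, and we condition on them.

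Then $\ip{x'}{\nu}$ is sub-Gaussian with variance proxy $x'^\top Wx'$, where $W$ starts at zero and follows
\[
W\leftarrow(I-\eta xx^\top)W(I-\eta xx^\top)+\eta^2xx^\top.
\]
Because $\eta(I-\eta xx^\top)^2+\eta^2xx^\top\preceq\eta I$, induction gives $W\preceq\eta I$. A union bound over at most $KT$ actions bounds the failure probability by $2KTe^{-\eps^2/(32\eta)}=2KTe^{-\Lambda}$.

\medskip\noindent\textbf{Case (ii).}
At a request, let $u=\ip{x}{(I-\eta xx^\top)\nu}$, so that $|u|\le|\ip x\nu|$. By \eqref{eq:contract}, $\norm\nu^2$ increases by at most $\eta(2\xi u-u^2)+\eta^2\xi^2$. The process $\exp\bigl(\sum(\xi u-u^2/2)\bigr)$ is a supermartingale. By Lemma~\ref{lem:conc}(a) and (c), except with probability $2e^{-\Lambda}$ we have at all times
\[
\norm\nu^2\le2\eta\Lambda+\eta^2(2N+4\Lambda)\le\frac{514\,\eta\,(d+\Lambda)}{a^2\eps^2}\le\frac{\eps^2}{16}.
\]

In both cases $\norm{\hth-\theta}_A\le3\eps/4$ at every pass made while the received corruption is at most $B$. The total failure probability is $O(KTe^{-\Lambda})\le\delta_0$.
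\end{proof}

\section{Regret estimation}

A \emph{visit} to level $\ell$ is an execution of the inner loop of PBE at that level. We call the visit \emph{wrong} if $\norm{\bar\theta_\ell-\theta}_{A_\ell}>3\eps_\ell$.

\begin{lemma}\label{lem:wrong}
Except with probability $4J^2e^{-\Lambda}$, either some monitor errs, or every level $\ell$ has at most $44JN_\ell(1+4C/B_\ell)$ wrong visits.
\end{lemma}

\begin{proof}
Fix a level and drop the subscript $\ell$. Call a visit $j$-\emph{bad} if $\norm{\hth_j-\theta}_A>\eps$ at its start. Whether a visit is wrong or $j$-bad is determined before the index is drawn, and so is $c_t$. Below we apply Lemma~\ref{lem:conc}(b) to four sequences for each $j\in[J]$. A union bound makes these inequalities hold for all levels and all $j$ simultaneously. Assume that they hold and that no monitor errs.

Let $j^*$ be the least $j\ge1$ with $2^j\ge4C/B$. Since $C\le T$ and $B\ge4$, we have $j^*\le J$. Also $2^{j^*}\le2+8C/B$. For $j\ge j^*$, monitor $j$ receives corruption at most $2\cdot2^{-j}C+\Lambda\le B$. It therefore makes a request whenever it is drawn at a $j$-bad visit. This happens at most $N$ times, so
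\begin{equation}\label{eq:bad}
2^{-j}\cdot\#\{j\text{-bad visits}\}\le2N+2\Lambda\le4N.
\end{equation}

We claim that the pointer never moves beyond $j^*$. While $p=j^*$, the counter increases only if a monitor $j>j^*$ passes and differs from monitor $j^*$ by more than $2\eps$. The passing monitor is accurate to $\eps$, so the visit is $j^*$-bad. An index above $j^*$ is drawn with probability less than $2^{-j^*}$. By \eqref{eq:bad}, this happens at no more than $8N+\Lambda<10N$ of the $j^*$-bad visits, which proves the claim.

Now consider a wrong visit at which $j^*$ is drawn. If monitor $j^*$ passes, it is accurate to $\eps$, so $p<j^*$ and the counter increases. This occurs at most $10N(J-1)$ times. Otherwise it requests, which occurs at most $N$ times. Hence
\[
2^{-j^*}\cdot\#\{\text{wrong visits}\}\le20JN+2\Lambda\le22JN.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:regret}
On an instance with gap $\Delta$, each of the following holds with probability at least $1-\delta$.
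\begin{enumerate}
\item[(a)] Let the decision sets be oblivious and the corruption adaptive. Then PBE with proximal monitors and $L=J$ has
\[
\mathcal R=\Ot\Bigl(\frac{d^3}{\Delta^9}+\frac{d^2C}{\Delta^6}\Bigr).
\]
\end{enumerate}
Suppose next that $|P_t|\le K$ and that a number $0<\Delta_0\le\Delta$ is known. Use ensemble monitors, and let $L$ be the smaller of $J$ and the least $\ell$ with $12\eps_\ell<\Delta_0$.
\begin{enumerate}
\item[(b)] If the sets and the corruption are oblivious, the step size $\eta_{\rm obl}$ gives
\[
\mathcal R=O\Bigl(\frac{d\Lambda\log T}{\Delta^3}+\frac{dC\log T}{\Delta^2}\Bigr).
\]
\item[(c)] If the sets and the corruption are adaptive, the step size $\eta_{\rm ad}$ gives
\[
\mathcal R=O\Bigl(\frac{d(d+\Lambda)\log T}{\Delta^5}+\frac{dC\log T}{\Delta^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:prox}, \ref{lem:ens} and~\ref{lem:wrong}, the bound on wrong visits holds at all levels with probability at least $1-\delta/2$.

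Suppose that $A_\ell$ contains an optimal vertex and that the visit to level $\ell$ is not wrong. The elimination rule then keeps this vertex, and every vertex it keeps is suboptimal by at most $12\eps_\ell$. By induction, if the first $\ell-1$ visits of a step are not wrong, every vertex of $A_\ell$ is suboptimal by at most $24\eps_\ell$. This also holds for $\ell=1$.

Charge each step to the first level whose visit is wrong or ends in a request. A step charged to level $\ell$ plays a vertex of $A_\ell$. Its regret is at most $24\eps_\ell$, and is zero if $24\eps_\ell<\Delta$. An uncharged step has regret at most $12\eps_L$. Either this is below $\Delta$ and the regret is zero, or $L=J$ and all uncharged steps together cost at most $12$. Level $\ell$ makes at most $JN_\ell$ requests. Therefore
\[
\mathcal R\le12+O(J)\sum_{\ell\le L:\ \eps_\ell\ge\Delta/24}\Bigl(\eps_\ell N_\ell+\frac{\eps_\ell N_\ell}{B_\ell}\,C\Bigr).
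\]
For the proximal monitor, \eqref{eq:prox-par} gives $\eps N=O(J\Lambda^3\rho^6/\eps^9)$ and $\eps N/B=O(J\Lambda^2\rho^4/\eps^6)$. For the ensemble monitor, \eqref{eq:ens-par} gives $\eps N=O(d/(\eta\eps))$ and $\eps N/B=O(d/\eps^2)$. Summing the geometric series proves all three bounds.
\end{proof}

\section{Memory and computational efficiency}\label{sec:eff}

Each step makes at most $L$ calls. A call to a proximal monitor solves $k$ convex quadratic programs with $O(|P_t|)$ constraints. A call to an ensemble monitor takes $O(Kkd)$ arithmetic operations.

\begin{theorem}\label{thm:memory}
The guarantees (a), (b) and (c) of Theorem~\ref{thm:regret} are attained with $\Ot(d)$, $\Ot(d/\Delta_0^2)$ and $\Ot(d^{3/2}/\Delta_0^3)$ bits of memory, respectively.
\end{theorem}

\begin{proof}
There are at most $J^2$ monitors, and each stores $O(kd)$ numbers. In the three cases, $k$ is $2\Lambda$, $O(\Lambda^2/\eps^2)$ and $O(\Lambda^{3/2}\sqrt{d+\Lambda}/\eps^3)$. In the last two, $\eps\ge\Delta_0/24$. It remains to show that logarithmic precision is enough.

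Let $Y=dT\Lambda/\delta$. Since $\eps_\ell\ge1/(2T)$, all parameters lie between $Y^{-O(1)}$ and $Y^{O(1)}$. Except with probability $\delta/4$, all noise variables and initial probes have magnitude $Y^{O(1)}$, and then so do all stored numbers. On overflow the algorithm may play arbitrarily. Round the stored numbers after each call to multiples of $Y^{-c_1}$, for a large constant $c_1$. The probe maps and the ensemble monitor's map for $\hth$ are $1$-Lipschitz, so rounding errors accumulate additively. Their total can be made smaller than any fixed power of $1/Y$.

For the proximal monitor, run the proof of Lemma~\ref{lem:prox} with the stored quantities. Inequality \eqref{eq:path} has a factor of two to spare. The error in \eqref{eq:track} grows by an arbitrarily small fraction of $\gamma$, and each update still decreases $\norm w^2$ by more than $1/U$. The stored probes stay close to the exact images of the Gaussian initial probes. At a pass, the margins in $\tau<\eps/4$ and $5\gamma/2<\eps^2/16$ absorb this difference, so Lemma~\ref{lem:line} applies as before.

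For the ensemble monitor, the unused $\eps/4$ in Lemma~\ref{lem:ens} absorbs the rounding of $\hth$. Rounding the probes changes the logarithm of each sampling weight by at most $Y^{O(1)-c_1}$. The whole run can thus be coupled with a run using exact probes, with failure probability at most $\delta/4$.
\end{proof}

The next theorem shows that linear memory is necessary, and that it cannot be achieved without randomization. Its instances are apple tasting problems \citep{hll}: each set has vertices $\{0,x\}$, and only playing $x$ gives information. The algorithm may use the time index for free.

\begin{theorem}\label{thm:lower}
Let $r=\lfloor(d-1)/2\rfloor\ge1$ and $n=\lfloor\sqrt T\rfloor$. Consider oblivious instances with two vertices per step, gap $1/16$, no noise and no corruption.
\begin{enumerate}
\item[(a)] Every deterministic algorithm with $S<r^2-\log_2n$ bits has regret at least $n/16$ on some such instance.
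\item[(b)] Every randomized algorithm with $S<r/2$ bits has expected regret at least $n/160$ on some such instance.
\end{enumerate}
\end{theorem}

\begin{proof}
We use $n$ blocks of $n$ steps and show one set throughout each block. Any steps after the last specified block repeat its set. Let $\theta_0=-e_0/8$, where $e_0$ is the first coordinate vector.

(a) By a volume comparison, there is a family of at least $2^{r^2}$ matrices in $\R^{r\times r}$, each of operator norm at most $1$, with pairwise distances at least $1/2$. For $G$ in this family and a unit vector $u$, put $x(G,u)=\frac12(1,u,Gu)$. Its reward under $\theta_0$ is $-1/16$.

For each $G$, build a sequence under $\theta_0$ as follows. At the start of each block, choose if possible a vector $u$ such that the algorithm plays $x(G,u)$ at least once during the block. If this succeeds $n$ times, the regret is at least $n/16$. Otherwise we reach a block index and a memory state from which the algorithm plays $0$ throughout the block, for every $u$.

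Suppose the latter happens for every $G$. Since $n2^S<2^{r^2}$, two matrices $G\ne G'$ reach the same index and state. Choose unit vectors $u,y$ with $\ip{y}{(G'-G)u}\ge1/2$, and let
\[
\theta=\theta_0+\tfrac12(0,-G^\top y,y).
\]
Then $\norm\theta\le1$, and $\theta$ agrees with $\theta_0$ on all actions $x(G,\cdot)$. Under $\theta$, show the sequence built for $G$ until the common state is reached, and then show $\{0,x(G',u)\}$. The algorithm plays $0$ for $n$ steps, although $x(G',u)$ has reward at least $1/16$.

(b) Index $2r$ further coordinates by $(i,s)\in[r]\times\{0,1\}$, and let $x_{i,s}=(e_0+e_{i,s})/2$. Suppose that the expected regret is always less than $n/160$. Draw $\sigma\in\{0,1\}^r$, indices $I_1,\dots,I_n\in[r]$ and a block $h\in[n]$, all uniformly and independently.

Under $\theta_0$, show $\{0,x_{I_g,\sigma(I_g)}\}$ in block $g$. The probability of a nonzero play in block $h$ is at most $1/10$. Alternatively, keep the first $h-1$ blocks, show $\{0,x_{I_h,1-\sigma(I_h)}\}$ in block $h$, and use $\theta=\theta_0+e_{I_h,1-\sigma(I_h)}/4$. The earlier rewards are unchanged, and the new action has reward $1/16$. The probability of playing only $0$ in block $h$ is now at most $1/10$.

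Given $h$, $I_h$ and the memory state at the start of block $h$, we can therefore guess $\sigma(I_h)$. Draw a fair bit $s$ and simulate the block on $\{0,x_{I_h,s}\}$ until the first nonzero play. Output $s$ if there is none, and $1-s$ otherwise. The guess fails with probability at most $1/10$. The index $I_h$ is independent of $\sigma$, $h$ and the state. By Fano's inequality and the independence of the bits of $\sigma$, we get $S\ge r(1-H_2(1/10))>r/2$, where $H_2$ is the binary entropy. This is a contradiction.
\end{proof}

\section{Conclusion and open problems}

For oblivious decision sets, $\widetilde\Theta(d)$ bits are necessary and sufficient for polylogarithmic regret in linear contextual bandits. The same memory suffices when the gap is unknown and an adaptive adversary corrupts the rewards. The quadratic memory of the standard algorithms is necessary if the player is deterministic.

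We have not determined the memory needed against adaptive decision sets. For a constant gap and polynomially many vertices, it lies between $\Omega(d)$ and $\Ot(d^{3/2})$. We also do not know the best dependence on $1/\Delta$, or the best coefficient of $C$, that nearly linear memory permits.

\appendix
\section*{Appendix}
\section{Concentration Inequalities}

\begin{lemma}\label{lem:conc}
Each of the following inequalities holds with probability at least $1-e^{-\Lambda}$.
\begin{enumerate}
\item[(a)] For a nonnegative supermartingale $(Y_t)$ with $Y_0=1$, $\sup_tY_t\le e^\Lambda$.
\item[(b)] For adapted $X_1,\dots,X_T\in[0,1]$ with conditional means $m_t$,
\[
\sum_tX_t\le2\sum_tm_t+\Lambda,\qquad\qquad \sum_tm_t\le2\sum_tX_t+2\Lambda.
\]
\item[(c)] For independent mean-zero sub-Gaussian $\xi_1,\dots,\xi_n$ with variance proxy $1$, $\sum_i\xi_i^2\le2n+4\Lambda$.
\end{enumerate}
\end{lemma}

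\begin{proof}
Part (a) is Ville's inequality. For (b), convexity bounds the conditional means of $e^{X_t}$ and $e^{-X_t}$ by $e^{2m_t}$ and $e^{-m_t/2}$, and we apply (a). For (c), let $g$ be an independent standard Gaussian. Then $\E e^{\xi_i^2/4}=\E e^{g\xi_i/\sqrt2}\le\E e^{g^2/4}=\sqrt2$, and Markov's inequality applies.
\end{proof}

\end{document}
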